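# CONDITIONAL-BOUND CUTS WITH INTEGER MULTIPLIERS: A SQUARE ROOT LAW FOR SET COVERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas's algorithms for set covering avoid the simplex method. When the costs are integer, they derive their cutting planes from integer dual multipliers. We ask how much of the linear programming bound $\lambda$ such cuts can recover, if they are chosen as well as possible and may be derived from one another. In the worst case the answer is its square root. For any problem with $n$ columns and positive integer costs, $O(z^2\log^2 n)$ cuts suffice to prove any positive integer bound $z\le\sqrt\lambda/4$. Conversely, there are unit cost problems with no duality gap and $\lambda^{O(\log\lambda)}$ columns on which a number of cuts polynomial in $\lambda$ proves only $O(\sqrt\lambda)$. On these problems a bound of order $\sqrt{\lambda\log\lambda}$ already takes $\exp(\lambda^{1/50})$ cuts. If the multipliers are multiples of $1/q$, with $q$ fixed, polynomially many cuts reach $\Theta(\lambda^{q/(q+1)})$ in the worst case.

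**Contents**

1. Introduction
2. Cuts and Their Multipliers
3. Generating Cuts with a Given Denominator
4. A Lower Bound for Every Denominator
5. Integer Multipliers Beyond the Square Root
6. Numerical Example

## 1. Introduction

The subject of this paper is the problem

$$(SC)\qquad \min\{cx \mid Ax\ge \mathbf 1,\ x\in\{0,1\}^n\},$$

where $A$ is a 0-1 matrix with row set $M$ and column set $N$, $|M|=m$, $|N|=n\ge2$. The costs $c_j$ are positive integers. The letter $e$ denotes the base of natural logarithms.

Balas [2] (see also [3]) derives cuts for (SC) from conditional bounds. His algorithms obtain the dual multipliers from heuristics that only add, subtract and compare integers, so the multipliers are integer. The same is true of the earlier cuts of Bellmore and Ratliff [6]. Balas mentions the simplex method as an alternative source of multipliers, and leaves its merits to computational testing.

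An integer dual solution can be very poor: in our examples its value is at most 1, while the linear programming value $\lambda$ is arbitrarily large. Each cut, however, creates a new dual variable. This raises the question whether a moderate number of cuts can make up for the missing fractions. We determine the worst-case answer up to a constant factor.

With unit costs and integer multipliers, a cut consists of the columns that occur in at least two of $z$ given inequalities. This is the closure rule of Razborov [16] and of Alon and Boppana [1]. A sequence of such cuts is a circuit of "2 out of $z$" gates. The closest earlier work that we know is that of Cohen et al. [7] and of Kozachinskiy and Podolskii [14], who construct small circuits of this kind for threshold functions when $z$ is fixed. Our question concerns the dependence on $z$. Known lower bounds for general cutting planes or branching, such as [15] and [9], do not address it, since our examples are solved by their linear relaxations.

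Section 2 puts the cuts in a convenient form, and shows that lower bounds on their number also apply to branching. Section 3 shows that multipliers with denominator $q$ can imitate arbitrary multipliers at polynomial cost, if the bound $\lambda$ is lowered to $\frac14\lambda^{q/(q+1)}$. The method there is Valiant's amplification [17], in the layered form of [13]. Section 4 proves that no sequence of polynomially many cuts does better in the worst case, except by a constant factor. Section 5 shows that for integer multipliers the difficulty sets in abruptly: a further factor of order $\sqrt{\log\lambda}$ in the bound costs $\exp(\lambda^{1/50})$ cuts. A small example follows in section 6.

## 2. Cuts and Their Multipliers

We identify the inequality $\sum_{j\in R}x_j\ge1$ with the set $R\subseteq N$. The current system $\mathcal R$ consists of the rows of $A$ and the cuts generated so far. Fix a target $z$. In [2] this is the cost $z_U$ of the best known cover, but here it is arbitrary.

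The construction of [2, Theorems 2.1 and 3.1] uses multipliers $u_R\ge0$, $R\in\mathcal R$, multipliers $v_1,\dots,v_r\ge0$, and sets $Q_1,\dots,Q_r\subseteq N$, such that

$$\sum_{R\ni j}u_R+\sum_{i:\,j\in Q_i}v_i\le c_j\quad(j\in N),\qquad \sum_R u_R+\sum_i v_i\ge z. \tag{1}$$

(We do not require $r\le n$.) For each $i$ one picks $R_i\in\mathcal R$ meeting $Q_i$. Then every cover of cost less than $z$ satisfies the cut

$$W=\bigcup_{i=1}^r (R_i\setminus Q_i). \tag{2}$$

For a vector $y\ge0$ indexed by $\mathcal R$, with $\sum_R y_R\ge z$, define

$$W(y)=\Big\{j\in N \;\Big|\; \sum_{R\ni j}y_R>c_j\Big\}.$$

**Theorem 2.1.** The cut (2) contains $W(y)$, where $y_R=u_R+\sum_{i:R_i=R}v_i$. Conversely, if $W(y)$ contains no member of $\mathcal R$, then it is a cut (2) whose nonzero multipliers are those of $y$.

*Proof.* If $j\notin W$, then $j\in R_i$ implies $j\in Q_i$. Hence (1) gives $j\notin W(y)$.

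For the converse, let $R_1,\dots,R_r$ be the support of $y$, and set $u=0$, $v_i=y_{R_i}$, $Q_i=R_i\setminus W(y)$. These sets are nonempty, (1) holds, and (2) equals $W(y)$. Q.E.D.

A *derivation of the bound $z$*, of length $T$, is a sequence $W_1,\dots,W_T=\emptyset$ with $W_t\supseteq W(y^t)$. Here $y^t\ge0$ is indexed by the rows and by $W_1,\dots,W_{t-1}$, and has sum at least $z$. The last step says that $y^T$ is dual feasible, so the derivation proves that no cover costs less than $z$.

Replacing an inequality by a subset can only shrink the later sets $W(y^t)$. By Theorem 2.1, therefore, a shortest derivation can be made of cuts (2) followed by a feasible dual vector.

A derivation has *denominator $q$* if all vectors $qy^t$ are integer. Let $T_q(z)$ be the least length of a derivation with denominator $q$, and $T_*(z)$ the least length with no restriction. Both are nondecreasing in $z$. Moreover, $T_*(z)=1$ exactly when the linear programming value is at least $z$.

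The cuts and dual vectors of the algorithms in [2] have denominator 1. Those algorithms also fix variables by reduced costs. With unit costs this happens only after the lower bound has reached $z_U-1$, so it does not affect the proof of smaller bounds.

Conditional bounds can also be used for branching. The partition in [2, section 2] is a chain of dichotomies

$$(x_j=0,\ j\in Q)\quad\vee\quad \sum_{j\in Q}x_j\ge1, \tag{3}$$

whose last branch is closed by the multipliers $(u,v)$.

**Remark 2.2.** Suppose a tree branches on disjunctions (3), and the linear program of each leaf has a feasible dual vector with denominator $q$ and value at least $z$. Then $T_q(z)$ is at most the number of leaves.

*Proof.* Consider a node where the columns in $Z$ are set to zero and the inequalities $Q_1,\dots,Q_r$ are imposed. We claim that $Z$ can be derived from the rows and the sets $Z\cup Q_i$, using one step for each leaf below the node. At a leaf, its dual vector $y$ gives $W(y)\subseteq Z$. At any other node, derive $Z\cup Q$ from the first branch of (3), and then $Z$ from the second. At the root, $Z=\emptyset$. Q.E.D.

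For variable disjunctions and lift-and-project cuts, simulations of this kind appear in [8] and [4].

We will use two standard Chernoff bounds. If $Z$ is a sum of independent variables with values in $[0,B]$ and $\mathbb EZ\le\eta$, then $\Pr[Z\ge2\eta]\le e^{-\eta/(3B)}$. If $B=1$, $\mathbb EZ\ge\eta$ and $0<\gamma<1$, then $\Pr[Z\le(1-\gamma)\eta]\le e^{-\gamma^2\eta/2}$.

## 3. Generating Cuts with a Given Denominator

**Theorem 3.1.** Let $q$ and $z$ be positive integers and $\lambda$ a real number with $z\le\frac14\lambda^{q/(q+1)}$. For every problem (SC),

$$T_q(z)\le C\,z^{1+1/q}\,(\ln n)^2\;T_*(\lambda),$$

where $C$ is an absolute constant. In particular, if the linear programming value is at least $\lambda$, then $T_q(z)=O(z^{1+1/q}\ln^2 n)$.

*Proof.* Set

$$\rho=(4z)^{1+1/q}\le\lambda,\qquad J=\lceil\log_2 4n\rceil,\qquad K=\lceil6\rho\ln(4nJ)\rceil .$$

Let $W_1,\dots,W_T$ be a derivation of $\lambda$. We obtain a subset of each $W_t$ in turn, using $JK=O(z^{1+1/q}\ln^2n)$ steps with denominator $q$ and target $z$.

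Suppose subsets of $W_1,\dots,W_{t-1}$ are available. Transfer $y^t$ to these subsets and normalize it to a probability distribution $\pi_0$ on inequalities. For a distribution $\pi$, let $\pi(j)$ be the probability that an inequality drawn from $\pi$ contains $j$. With $S=N\setminus W_t$, we have $\pi_0(j)\le c_j/\rho$ for all $j\in S$. Apply the following procedure.

**AMPLIFY**

*Step 0.* Set $r\leftarrow1$.

*Step 1.* Draw $qz$ inequalities independently from $\pi_{r-1}$, give each draw the weight $1/q$, and form the cut $W(y)$. Do this $K$ times independently.

*Step 2.* Let $\pi_r$ be uniform on these $K$ cuts. If $r=J$, stop. Otherwise set $r\leftarrow r+1$ and go to 1.

Suppose $\xi=\pi_{r-1}(j)\le c_j/\rho$. A cut of round $r$ contains $j$ only if at least $qc_j+1$ of its draws do. Since $ez\xi/c_j<1$, this has probability at most

$$\binom{qz}{qc_j+1}\xi^{qc_j+1}\le\Big(\frac{ez\xi}{c_j}\Big)^{q+1}\le\frac{\xi}{c_j}\cdot\frac{(ez)^{q+1}}{\rho^q}=\frac{\xi}{c_j}\Big(\frac e4\Big)^{q+1}\le\frac{\xi}{2c_j}. \tag{4}$$

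The last quantity is at most $1/(2\rho)$. Hence $\pi_r(j)>1/\rho$ has probability at most $e^{-K/(6\rho)}\le1/(4nJ)$.

Let $E_r$ be the event that $\pi_s(j)\le c_j/\rho$ for all $s\le r$ and $j\in S$. Then $E_{J-1}$ fails with probability at most $1/4$. By (4) and induction, $\mathbb E[\pi_r(j)1_{E_{r-1}}]\le2^{-r}$ for $j\in S$. So the first cut of round $J$ meets $S$ with probability at most $1/4+n2^{-J}\le1/2$. If it does not meet $S$, it is the required subset of $W_t$. Q.E.D.

The theorem asserts that a short derivation exists. We do not claim that the heuristics of [2] find one.

## 4. A Lower Bound for Every Denominator

For positive integers $\lambda$ and $b$, let $(SC_{\lambda,b})$ have $m=b\lambda$ rows and one column of cost 1 for each $b$-element subset of $M$. Thus $n\le(e\lambda)^b$. A partition of $M$ into $b$-sets is a cover of cost $\lambda$, and $u=\mathbf 1/b$ is a feasible dual vector of the same value. If $b\ge2$, any two rows share a column, so an integer dual vector has value at most 1.

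Fix a derivation of an integer bound $z\ge64$ for this problem, with denominator $q$ and length $T$. Lower the multipliers until each $y^t$ has sum exactly $z$. Each cut then has a list of $qz$ *premises*, in which $R$ occurs $qy^t_R$ times.

The first step is to extend the derivation from the columns to all subsets of $M$. Represent row $i$ by the family $\{X\subseteq M\mid i\in X\}$. Represent a cut by the family $F$ of all sets lying in at least $q+1$ of the families $F_1,\dots,F_{qz}$ that represent its premises. These families are *increasing*, that is, closed under taking supersets.

By induction, a column in the family of a cut belongs to that cut. Hence the family $F^*$ of the last cut has no member of size $b$ or less.

If a row occurs more than $q$ times among the premises of a cut, use that row in place of the cut from then on. This only shrinks the later families, and it cannot happen at the last cut. So we may assume that it never happens.

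From now on we identify rows and cuts with their families. The sets $P_i=F_i\setminus F$ are the *petals* of the cut $F$. No $X$ lies in more than $q$ of them.

Let $\mu_p$ be the law of a random subset of $M$ that contains each element independently with probability $p$. We use two inequalities.

- **Harris [12].** For increasing families, $\mu_p(\bigcap_i H_i)\ge\prod_i\mu_p(H_i)$.
- **Finner [10].** Suppose events $Y_i$ are determined by independent random variables, each of which affects at most $q$ of the events. Then $\Pr[\bigcap_i Y_i]\le\prod_i\Pr[Y_i]^{1/q}$.

For the rest of the paper set

$$\Lambda=e\lambda^{1+2/b},\qquad p=1/\Lambda,\qquad \mu=\mu_p .$$

Then

$$\mu(F^*)\le\binom m{b+1}p^{b+1}\le(e\lambda p)^{b+1}=ep/\lambda . \tag{5}$$

**Lemma 4.1.** Let $\delta>0$, and let $F$ be a cut with $\mu(F)<(z\delta/64)^{q+1}$. Then fewer than $qz/4$ of its petals have measure at least $\delta$. If $\delta=p\le1/z$, then also fewer than $qz/4$ of its premises are rows.

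*Proof.* Let $g=\lfloor z/16\rfloor$, so that $g\ge z/32$ and $qz/4\ge2g(q+1)$. Suppose either assertion fails. We select $q+1$ disjoint groups of $g$ premises, each with a union of measure at least $g\delta/2$. The intersection of these unions lies in $F$, so Harris's inequality gives the contradiction $\mu(F)\ge(g\delta/2)^{q+1}$.

Suppose first that at least $qz/4$ petals have measure at least $\delta$. Before each selection, $r\ge g(q+1)$ of them remain. Choose $g$ of these at random, and put $\phi=g/r\le1/(q+1)$. A set lying in $t\le q$ of the remaining petals lies in a chosen one with probability at least $t\phi-\binom t2\phi^2\ge t\phi/2$. So the union has expected measure at least $r\delta\phi/2=g\delta/2$, and some choice attains this.

Suppose next that at least $qz/4$ premises are rows. Before each selection at least $g(q+1)$ of them remain, and these include $g$ distinct rows. Their union has measure $1-(1-p)^g\ge gp/2$. Q.E.D.

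For $q=1$, a sharper correlation inequality of this type is due to Gladkov [11].

A cut of small measure therefore has mostly small petals. We exploit this with a random family that meets every large cut but misses some petal of every small one. The idea is related to the removal of wide clauses by random restrictions [5].

For $\kappa>0$, let $U_\kappa$ contain each $X\subseteq M$ independently with probability $1-e^{-\kappa\mu(X)}$. Any family $H$ then misses $U_\kappa$ with probability $e^{-\kappa\mu(H)}$.

**Theorem 4.2.** For $(SC_{\lambda,b})$, every positive integer $q$, and every integer $z$ with $64\le z\le\lambda$,

$$\ln\big(4T_q(z)\big)\ \ge\ \frac z{128}\Big(\frac z{64\Lambda}\Big)^{q}\ln\frac\Lambda z . \tag{6}$$

*Proof.* Put

$$s=\tfrac12\ln(\Lambda/z),\qquad \kappa=s/p,\qquad \beta=(zp/64)^{q+1}.$$

The right side of (6) equals $\kappa\beta$. Suppose $T<\frac14e^{\kappa\beta}$, and let $U=U_\kappa$. Consider three events.

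(i) *$F^*$ meets $U$.* By (5) this has probability at most $es/\lambda$. Since $s\le\frac32\ln\lambda$ and $\lambda\ge64$, this is at most $1/2$.

(ii) *Some cut of measure at least $\beta$ misses $U$.* This has probability at most $Te^{-\kappa\beta}<1/4$.

(iii) *Some cut of measure less than $\beta$ has no premise that is a cut and whose petal misses $U$.* By Lemma 4.1 with $\delta=p$, any cut of measure less than $\beta$ has more than $qz/2$ premises that are cuts and have petals of measure less than $p$. Each of these petals misses $U$ with probability at least $e^{-s}$. By Finner's inequality, all of them meet $U$ with probability at most $\exp(-ze^{-s}/2)$. Since $zp=e^{-2s}$, we have $\kappa\beta\le sze^{-2s}\!/4096\le ze^{-s}/2$. So this event also has probability less than $1/4$.

Choose $U$ so that none of the three events occurs. By (i), some cut misses $U$. Let $F$ be the earliest one. By (ii), $\mu(F)<\beta$. By (iii), $F$ has a premise $F_i$ that is a cut and whose petal misses $U$. But $F_i\subseteq F\cup P_i$, so the earlier cut $F_i$ also misses $U$, a contradiction. Q.E.D.

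Write $(SC_\lambda)$ for the problem with $b=\lceil2\log_2\lambda\rceil$. For this problem $e\lambda\le\Lambda\le2e\lambda$ and $\ln n=O(\ln^2\lambda)$.

**Corollary 4.3.** As $\lambda\to\infty$, the following hold.

(a) Fix $q$ and $a\ge2$. The largest integer $z$ with $T_q(z)\le\lambda^a$ on $(SC_\lambda)$ is $\Theta(\lambda^{q/(q+1)})$.

(b) Fix $q$ and $0<\varepsilon<1/((q+1)(q+2))$. Let $b=\lceil2/\varepsilon\rceil$ and $z=\lceil\lambda^{q/(q+1)+\varepsilon}\rceil$. Then $(SC_{\lambda,b})$ has size polynomial in $\lambda$, and

$$T_q(z)\ge\exp(\Omega(\lambda^\varepsilon)),\qquad T_{q+1}(z)=O(\lambda\ln^2\lambda).$$

(c) Fix $0<\varepsilon\le1/9$ and $a\ge2$. The least $q$ with $T_q(\lceil\varepsilon\lambda\rceil)\le\lambda^a$ on $(SC_\lambda)$ is $\Theta(\log\lambda)$.

*Proof.* All upper bounds on the length come from Theorem 3.1. For (c), note that $q\ge\log_2\lambda$ gives $\frac14\lambda^{q/(q+1)}\ge\lambda/8$.

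For the lower bounds we evaluate the right side of (6). In (a), at $z=\lceil B\lambda^{q/(q+1)}\rceil$ with $B$ a constant, it is $\Omega(B^{q+1}\ln\lambda)$. This exceeds $\ln(4\lambda^a)$ if $B$ is large enough. In (b), we have $z^{q+1}/\Lambda^q\ge e^{-q}\lambda^\varepsilon$. In (c), the right side is at least $(\varepsilon\lambda/128)(\varepsilon/(128e))^q$. Q.E.D.

## 5. Integer Multipliers Beyond the Square Root

For $q=1$ and $z$ of order $\sqrt{\lambda\log\lambda}$, the bound (6) is only quasi-polynomial in $\lambda$. This suggests a gradual trade-off between the bound proved and the number of cuts. The next theorem shows that there is in fact a jump.

**Theorem 5.1.** For all sufficiently large $\lambda$, the problem $(SC_\lambda)$, which has $m=\lambda\lceil2\log_2\lambda\rceil$ rows, satisfies

$$T_1(z)\ge\exp(\lambda^{1/50})\qquad\text{for all } z\ge\lceil320\sqrt m\,\rceil.$$

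The proof again walks from the last cut to one of its premises, and so on. If a cut has many large petals, then unions of members of different petals form a large connected structure inside it. We choose the walk so that, on a random sample, every connected piece of the current cut lies in a single small petal. This keeps the next petals small as well, and the walk can never reach a row.

We may take $z=\lceil320\sqrt m\,\rceil$, so that $z^2=\Theta(\lambda\ln\lambda)$. Suppose a derivation has $T<\exp(\lambda^{1/50})$, and represent it as in section 4. Since $q=1$, the petals of each cut are disjoint. Set

$$h=\lceil z^{1/25}\rceil,\qquad k=\lceil z/4\rceil,\qquad \beta=h^2/z^2 .$$

Then $\ln T=o(h)$. Consequently any union of $T^2z^{O(1)}$ events, each of probability $e^{-\Omega(h)}$, has probability $o(1)$.

**Lemma 5.2.** There is a set $\mathcal G$ of rows and cuts, containing $F^*$, such that every member has $\mu$-measure less than $\beta$, and every cut in $\mathcal G$ has at least $k$ premises in $\mathcal G$.

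*Proof.* Let $\delta=64h/z^2$, so that $(z\delta/64)^2=\beta$. Let $\mathcal G$ consist of the rows and cuts that miss $U=U_{1/\delta}$.

By (5), $F^*\in\mathcal G$ with probability $1-o(1)$. A family of measure at least $\beta$ misses $U$ with probability at most $e^{-h/64}$.

By Lemma 4.1, a cut of measure less than $\beta$ has more than $3z/4$ petals of measure less than $\delta$. They miss $U$ independently, each with probability at least $1/e$. Since $3/(4e)>1/4$, at least $k$ of them miss $U$, except with probability $e^{-\Omega(z)}$. If the cut itself misses $U$, so do the corresponding premises. A union bound completes the proof. Q.E.D.

Keep exactly $k$ premises in $\mathcal G$ for each cut in $\mathcal G$. From now on, "premise" and "petal" refer only to these.

We work at several levels. Choose the integer $L$ with $b/12<2^L\le b/6$. For $0\le\ell\le L$, let $\nu_\ell$ be the measure $\mu_{p_\ell}$ with $p_\ell=1-(1-1/m)^{2^\ell}$. The union of two independent sets with law $\nu_\ell$ has law $\nu_{\ell+1}$.

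We have $p_\ell\le1/(6\lambda)\le p$, and the measure of an increasing family grows with the parameter. Hence

$$\nu_\ell(F)<\beta\quad(F\in\mathcal G),\qquad \nu_\ell(F^*)\le\lambda^{-2}. \tag{7}$$

Define

$$\varepsilon_\ell=2^{-\ell-2},\qquad \delta_\ell=1152\cdot4^\ell\,2^{2^\ell}/k^2,\qquad \alpha_\ell=\varepsilon_\ell k\delta_\ell/3 .$$

Direct calculation gives

$$\alpha_\ell\ge192/k,\qquad \delta_{\ell+1}=\alpha_\ell^2/2,\qquad \delta_0\le\frac{0.36}m<\frac1{em},\qquad \delta_L\ge\frac{\lambda^{1/6}}{z^2}\ge\beta . \tag{8}$$

For each level $\ell<L$, draw $w=hz$ independent sets $X_1,\dots,X_w$ from $\nu_\ell$. For a family $H$, let $G_\ell(H)$ be the graph on $\{1,\dots,w\}$ in which $a$ and $a'$ are adjacent if $X_a\cup X_{a'}\in H$. Put

$$d_H(X)=\nu_\ell\{Y\mid X\cup Y\in H\},\qquad D=h^5,\qquad \theta=4D/w=4h^4/z .$$

Call $X$ *tame* for $F$ if $d_F(X)\le\theta$. Call a petal $P$ of a cut in $\mathcal G$ *$\ell$-small* if $\nu_{\ell+1}(P)\le\delta_{\ell+1}$.

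**Lemma 5.3.** The samples can be chosen so that, for every $\ell<L$, the graph $G_\ell(F^*)$ has no edges, and every cut $F\in\mathcal G$, with petals $P_1,\dots,P_k$, has the following properties.

(a) $G_\ell(F)$ has no matching of $3h^4$ edges.

(b) If $a$ has degree at most $D$ in $G_\ell(F)$, then $X_a$ is tame for $F$.

(c) If $X_a$ is tame for $F$, then $a$ has an edge in at most $1+8h^3\sqrt z$ of the graphs $G_\ell(P_i)$.

(d) If every $X_a$ is tame for $F$, then at most $4k/h$ of the graphs $G_\ell(P_i)$ have a vertex of degree greater than $D$.

(e) If more than $\varepsilon_\ell k$ petals of $F$ have $\nu_\ell(P_i)>\delta_\ell$, then $G_\ell(F)$ has a connected subgraph with at least one edge that is not contained in $G_\ell(P)$ for any $\ell$-small petal $P$.

*Proof.* By (7), the expected total number of edges in the graphs $G_\ell(F^*)$ is at most $Lw^2\lambda^{-2}=o(1)$. We show that each of the other requirements fails with probability $e^{-\Omega(h)}$, for any fixed level, cut, vertex and petal involved.

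(a) Let $t=3h^4$. The expected number of matchings with $t$ edges is at most $(w^2\beta/2)^t/t!\le(e/6)^t$.

(b) Given $X_a$, the degree of $a$ is binomial with mean $(w-1)d_F(X_a)$. If $X_a$ is not tame, this mean exceeds $2D$. Apply the Chernoff bound.

(c) Let $X$ be tame, and number the petals so that $d_{P_1}(X)\ge d_{P_2}(X)\ge\cdots$. We claim that

$$\sum_{i\ge2}d_{P_i}(X)\le2\sqrt\theta . \tag{9}$$

Take the union of the increasing families $\{Y\mid X\cup Y\in F_i\}$ over odd $i$, and their union over even $i$. The petals are disjoint, so each union has measure at least half the left side of (9). The intersection of the two unions has measure at most $d_F(X)\le\theta$. Thus (9) follows from Harris's inequality.

Given a tame $X_a$, the number of $a'$ with $X_a\cup X_{a'}\in\bigcup_{i\ge2}P_i$ therefore has mean at most $2w\sqrt\theta=4h^3\sqrt z$. Apply the Chernoff bound.

(d) If $d_{P_i}(X_a)\le\theta/8$, then the degree of $a$ in $G_\ell(P_i)$ has mean at most $D/2$. It exceeds $D$ with probability $e^{-\Omega(D)}$.

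It remains to count the other pairs $(a,i)$. Let $Z_a$ be the number of $i$ with $d_{P_i}(X_a)>\theta/8$ if $X_a$ is tame, and let $Z_a=0$ otherwise. The $Z_a$ are independent, and (9) gives $Z_a\le1+16/\sqrt\theta\le\sqrt z$. By (7), $\mathbb E\,d_{P_i}(X_a)=\nu_{\ell+1}(P_i)<\beta$. So Markov's inequality gives

$$\mathbb E\sum_aZ_a\le8wk\beta/\theta=2k/h.$$

The sum exceeds $4k/h$ with probability at most $\exp(-2k/(3h\sqrt z))=e^{-\Omega(h)}$.

(e) Divide these petals into two groups, each with at least $\varepsilon_\ell k/3$ members. Their unions $B_1$ and $B_2$ are disjoint, and each has $\nu_\ell$-measure at least $\alpha_\ell$. If $X\in B_1$ and $Y\in B_2$, then $X\cup Y$ lies in two premises and hence in $F$. So the sample points in $B_1$ and $B_2$ span a complete bipartite subgraph of $G_\ell(F)$.

By (8), $w\alpha_\ell\ge192h$. Thus each side has at least $h$ vertices, except with probability $e^{-\Omega(h)}$. Condition on the vertex sets of the two sides, and select $h$ disjoint edges between them. For a fixed $\ell$-small petal $P$, these edges belong to $G_\ell(P)$ independently, each with probability at most $\delta_{\ell+1}/\alpha_\ell^2=1/2$. All of them do so with probability at most $2^{-h}$. Q.E.D.

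*Proof of Theorem 5.1.* Call $F\in\mathcal G$ *safe* if it contains no one-element set and, for every $\ell<L$,

- all degrees in $G_\ell(F)$ are at most $D$;
- each component of $G_\ell(F)$ that has an edge is a subgraph of $G_\ell(P)$ for some $\ell$-small petal $P$.

The last cut $F^*$ is safe, and no row is safe. It therefore suffices to show that every safe cut $F$ has a safe premise, since the earliest safe cut then gives a contradiction.

The second condition of safety rules out the conclusion of Lemma 5.3(e). Hence for each $\ell<L$, at most $\varepsilon_\ell k$ petals of $F$ have $\nu_\ell(P_i)>\delta_\ell$. For $\ell=L$ none do, by (7) and (8). Discard all these petals. Their number is less than $k/2$.

Now fix $\ell<L$. By (b), every sample point is tame for $F$. By (a) and the degree bound, at most $6h^4(D+1)$ vertices have an edge in $G_\ell(F)$. Discard each petal whose graph has an edge at one of these vertices, or has a vertex of degree greater than $D$. By (c) and (d), this removes

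$$O(h^{12}\sqrt z+k/h)=O(z^{49/50})$$

petals. Since $L=O(\ln\ln\lambda)$, some petal $P_i$ survives at all levels.

We check that $F_i$ is safe. At each level $G_\ell(F_i)\subseteq G_\ell(F)\cup G_\ell(P_i)$, and no vertex has edges in both graphs on the right. So the degrees in $G_\ell(F_i)$ are at most $D$. Each of its components lies either in a component of $G_\ell(F)$ or in $G_\ell(P_i)$, and $P_i$ is $\ell$-small.

Finally, a one-element set has $\nu_0$-measure

$$\frac1m\Big(1-\frac1m\Big)^{m-1}\ge\frac1{em}>\delta_0\ge\nu_0(P_i).$$

So $P_i$ contains no such set, and neither does $F_i\subseteq F\cup P_i$. Q.E.D.

We have not optimized the constants 320 and $1/50$. We do not know whether the jump already occurs at a constant multiple of $\sqrt\lambda$. By Remark 2.2, the lower bounds of sections 4 and 5 also hold for the number of leaves of a tree that branches on (3) and uses multipliers with the same denominator.

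## 6. Numerical Example

The problem $(SC_{3,2})$ asks for a smallest set of edges covering the six vertices of a complete graph. Let $N_i$ be the row of vertex $i$, and write $ij$ for an edge. The best integer dual vector has value 1. With target $z=3$, the following derivation has denominator 1.

| Step | Premises, each with multiplier 1 | Cut |
|---|---|---|
| 1 | $N_1,\ N_2,\ N_3$ | $W_1=\{12,13,23\}$ |
| 2 | $W_1,\ N_4,\ N_5$ | $W_2=\{45\}$ |
| 3 | $W_1,\ W_2,\ N_6$ | $W_3=\emptyset$ |

Here two cuts raise the integer dual bound to the optimum, which denominator 2 attains at once. For the problems $(SC_\lambda)$, denominator $b$ also attains the optimum at once, whereas Theorem 4.2 shows that integer multipliers need $\exp(\Omega(\lambda))$ cuts to do so.
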